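# FULLY POLYNOMIAL LEARNING OF POSITIVE RELU SUMS BEYOND GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive sums of bias-free ReLUs were recently shown to be learnable in polynomial time when the input is exactly Gaussian. We prove the same for every subgaussian input distribution, once it is perturbed by Gaussian noise of any fixed size. The distribution may be discrete, multimodal, dependent across coordinates, or uncentered. The learner must either see the perturbation, in which case the distribution can be unknown, or be able to sample it given the perturbed input. For a sum of $k$ units in $\mathbb R^d$, it uses $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ noisy labels and operations. With probability $1-\delta$ it returns a positive sum of at most $2k$ ReLUs whose error at every point $x$ is at most $\epsilon|x|$. No separation, rank, or minimum-weight condition is needed.

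Outside the Gaussian case, the high-order moments used by earlier learners are indefinite. We restore their positivity by analytic continuation, and we compress the resulting tests under a sum-of-squares constraint that keeps errors from compounding.

## 1 Introduction

Let $F(x)=\sum_{i=1}^k w_i\,\mathrm{ReLU}(v_i^\top x)$, where the $v_i\in\mathbb R^d$ are unit vectors, $w_i\ge0$, and $\sum_iw_i\le1$. Call a random vector $Z$ *$K$-subgaussian* if $\mathbb E\exp((v^\top Z)^2/K^2)\le2$ for every unit $v$. A *perturbed example* is a triple $(Z,G,Y)$ in which $G\sim\mathcal N(0,I_d)$ is independent of $Z$ and

$$X=Z+G,\qquad \mathbb E[Y\mid Z,G]=F(X),\qquad \mathrm{Var}(Y\mid Z,G)\le1 .$$

Examples are independent, so each $Z$ is perturbed and labeled only once. Gaussian inputs are the case $Z=0$. By homogeneity, noise of size $\sigma$ added to a $1$-subgaussian vector is the case $K=1/\sigma$.

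**Theorem 1.1** (Learning beyond Gaussian inputs, informal version of Theorem 5.4). *Fix $K$. For every $K$-subgaussian law of $Z$, unknown to the learner, and every positive sum $F$ of $k$ ReLUs, $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ perturbed examples and operations suffice to find, with probability $1-\delta$, a positive sum $H$ of at most $2k$ ReLUs with $|H(x)-F(x)|\le\epsilon|x|$ for all $x\in\mathbb R^d$.*

The theorem applies in two settings.

- **Ordinary examples from a known distribution.** Given pairs $(X,Y)$, draw $Z$ from its conditional law given $X$. This is easy for explicit product laws, such as the noisy hypercube, and for explicit finite mixtures. If $Z$ is log-concave, it is a strongly log-concave sampling problem.
- **An unknown distribution.** The learner adds the noise itself to each unlabeled point before the label is taken. The error bound is uniform, so $H$ is also accurate on the unperturbed distribution.

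Removing the perturbation would give a polynomial-time learner for logarithmic-size juntas (Proposition 5.5). We do not treat the case in which the law of $Z$ is unknown and the perturbation is also hidden.

For Gaussian inputs, Diakonikolas et al. (2020) and Diakonikolas & Kane (2020; 2025) gave learners that are superpolynomial in $k$ or $1/\epsilon$. Anonymous (2026), Diakonikolas et al. (2026), and Zheng (2026) obtained fully polynomial bounds, and Zheng lists non-Gaussian inputs as an open direction. The non-Gaussian results we know of either restrict the network or are superpolynomial in the accuracy. Janzamin et al. (2015) assume known score functions and rank conditions on the weights. Ge et al. (2019) allow symmetric inputs but need several outputs and full-rank weights. Goel et al. (2017) on the sphere, and Chandrasekaran et al. (2024) in a smoothed subgaussian model, use polynomials whose degree grows with $1/\epsilon$.

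Table 1: Learning arbitrary positive ReLU sums of total weight at most one, at constant success probability.

| Work | Inputs | Runtime | Output |
|---|---|---|---|
| Diakonikolas & Kane (2020) | Gaussian | $\mathrm{poly}(dk/\epsilon)+(k/\epsilon)^{O(\log^2k)}$ | Larger ReLU sum |
| Diakonikolas & Kane (2025) | Gaussian | $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\epsilon)}$ | Polynomial |
| Anonymous (2026) | Gaussian | $\mathrm{poly}(d,k,1/\epsilon)$ | Tensor-train polynomial |
| Diakonikolas et al. (2026); Zheng (2026) | Gaussian | $\mathrm{poly}(d,k,1/\epsilon)$ | $O(k)$ ReLUs |
| This paper | Any subgaussian law, perturbed | $\mathrm{poly}(d,k,1/\epsilon)$ for fixed $K$ | $2k$ ReLUs |

The obstacle is a loss of positivity. With $\varphi$ the standard normal density, the observable moment of order $m$ is

$$\sum_i w_i\,\mathbb E\big[\varphi^{(m-2)}(v_i^\top Z)\big]\,v_i^{\otimes m}.$$

When $Z=0$, all the coefficients have one sign, and the Gaussian learners depend on this. For $Z$ uniform on $\{\pm2\}^d$ with $d$ large, the fourth-order coefficient is positive in a coordinate direction and negative in the diagonal direction. Units can therefore cancel.

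We combine higher moments, contracted against powers of $Z$, so that every unit receives a coefficient near one. A test of order $2n$ then involves $(v^\top Z)^j$ for $j=O_K(n)$. As a polynomial in $v$, this factor has norm about $d^{j/2}$, which is too large at the degrees $n\approx\log k$ that we need.

We therefore replace the factor by a surrogate of polynomial norm that nearly agrees with it on the hidden directions. The surrogate is fitted from moments of half the order. It is also certified to be bounded in every direction, so light units, on which the fit may fail, are not amplified by a power of $k$. Such surrogates exist because every centered subgaussian vector is a sum of a few dependent Gaussian vectors (Hua et al., 2026). Halving the degree along each chain of dependencies, an idea we take from Anonymous (2026), keeps the total amplification polynomial.

## 2 Observable moments and bounded surrogates

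We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_q$ for the $L_q$ norm. Constants in $O(\cdot)$ are universal, and $K\ge2$. For a real tensor $Q$ of order $m$, put $Q(x)=\langle Q,x^{\otimes m}\rangle$, without conjugation when $x$ is complex. A *complex Gaussian* is a vector distributed as $G+\mathrm iG'$, with $G,G'$ independent standard Gaussians.

The first lemma uses the complex evaluation of Hermite tensors, as in Diakonikolas & Kane (2025) and Zheng (2026).

**Lemma 2.1** (Moment tests). *For a complex Gaussian $W$ and an integer $q\ge1$,*

$$\mathbb E|Q(W)|^{2q}=2^{mq}(mq)!\,\|\mathrm{Sym}(Q^{\otimes q})\|_F^2,\qquad \|Q(W)\|_{2q}\le(2mq)^{m/2}\|Q\|_F. \tag{1}$$

*If $m\ge2$ and $W=G+\mathrm iG'$ is formed from the perturbation of an example and a fresh $G'$, then*

$$\mathbb E[Y\,\mathrm{Re}\,Q(W)\mid Z]=\sum_iw_i\,\varphi^{(m-2)}(v_i^\top Z)\,Q(v_i). \tag{2}$$

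*Moreover, $\sup|\varphi^{(m-2)}|\le m^{m/2}$.*

*Proof.* Since $\mathbb EWW^\top=0$ and $\mathbb EW\overline W^\top=2I$, Wick's formula gives (1). The average of $Q(W)$ over $G'$ is the contraction of $Q$ with the order-$m$ Hermite tensor of $G$. Gaussian integration by parts turns the left side of (2) into $\langle Q,\nabla_Z^m\,\mathbb E_GF(Z+G)\rangle$. For standard normal $g$, the second derivative of $b\mapsto\mathbb E\,\mathrm{ReLU}(b+g)$ is $\varphi(b)$, which proves (2). Fourier inversion bounds $|\varphi^{(m-2)}|$ by $\mathbb E|g|^{m-2}$. □

Multiplying a test by $(v^\top Z)^j|v|^{2l}$ raises its order by $j+2l$. The next lemma combines these multiples so that the dependence on $v^\top Z$ almost disappears. It uses the classical device of summing a power series after a conformal change of variable.

**Lemma 2.2** (Recentering). *For even $m\ge2$ there are $J=\Theta(mK^2\log K)$ and explicit real numbers $c_{jl}$, $j+l\le J$, with*

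$$|c_{jl}|\le\frac{K^{O(J)}}{\sqrt{m!}\;j!\;l!},$$

*such that $\omega(b)=\sum_{j,l}c_{jl}\,b^j\varphi^{(m+j+2l)}(b)$ satisfies $\|\omega(b)-1\|_2\le1/8$ for every $K$-subgaussian real variable $b$.*

*Proof.* Put $a=1-1/(4K^2)$. On the open unit disc define

$$\zeta(z)=\frac{a-z}{1-az},\qquad \gamma=\frac{\zeta}{a},\qquad \beta=\frac{1-\zeta^2}{1-a^2}.$$

Then $|\zeta|<1$, $\mathrm{Re}\,\beta>0$, $\gamma(0)=\beta(0)=1$, and $\gamma(a)=0$. The function

$$\Omega_z(b)=\frac1{2\pi}\int_{\mathbb R}(\mathrm it)^me^{\mathrm i\gamma tb-\beta t^2/2}\,dt=\beta^{-(m+1)/2}\varphi^{(m)}\big(\gamma b/\sqrt\beta\big)$$

is analytic in $z$. Its value $\Omega_a$ does not depend on $b$, and $|\Omega_a|\ge K^{-O(m)}\sqrt{m!}$. Near $z=0$, expanding the integrand gives

$$\Omega_z(b)=\sum_{j,l\ge0}\frac{(\gamma-1)^j(\beta-1)^l}{j!\,l!\,2^l}\,b^j\varphi^{(m+j+2l)}(b).$$

Let $\omega(b)$ be the degree-$J$ Taylor polynomial of $z\mapsto\Omega_z(b)/\Omega_a$, evaluated at $a$. Only terms with $j+l\le J$ contribute. On the disc, $|\gamma-1|\le3$ and $|\beta-1|=O(K^2)$, so Cauchy's estimate gives the bound on $c_{jl}$.

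Now let $|z|=a'=1-1/(8K^2)$. Then

$$|\beta|\ge\frac{1-|\zeta|^2}{1-a^2}=\frac{1-|z|^2}{|1-az|^2}\ge\frac1{32K^2},\qquad 
\mathrm{Re}\,\frac{\gamma^2}{\beta}=\frac{1-a^2}{a^2}\,\mathrm{Re}\,\frac{\zeta^2}{1-\zeta^2}\ge-\frac1{2K^2}.$$

For complex $x$ we have $|\mathrm{He}_m(x)|=|\mathbb E(x+\mathrm ig)^m|\le(|x|+\sqrt m)^m$. Hence

$$|\Omega_z(b)|\le K^{O(m)}(|b|+\sqrt m)^me^{b^2/(4K^2)},$$

and Hölder's inequality gives $\|\Omega_z(b)/\Omega_a\|_2\le K^{O(m)}$. By Cauchy's formula and Minkowski's inequality,

$$\|\omega(b)-1\|_2\le K^{O(m)}\sum_{j>J}(a/a')^j .$$

Since $a/a'\le1-1/(8K^2)$, the stated $J$ makes this at most $1/8$. □

The next result is due to Hua et al. (2026), and its first step is the comparison theorem of van Handel (2025). We include a proof of the form we need. The learner never computes this decomposition.

**Proposition 2.3** (Gaussian decomposition). *There is a universal $c_0$ with the following property. If $Z$ is $K$-subgaussian and $\varepsilon$ is an independent uniform sign, then, on an extended probability space, $\varepsilon Z=c_0K(W_1+\dots+W_8)$, where each $W_a$ is a complex Gaussian. The $W_a$ may be dependent.*

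*Proof.* Put $V=\varepsilon Z/K$. It suffices to prove equality in law. Approximating $V$ by conditional expectations on finite partitions and using tightness, we may assume that $V$ is centered, $1$-subgaussian, and finitely supported.

We first show that, for a universal $C$,

$$\mathbb Ef(V)\le\mathbb Ef(CG)\quad\text{whenever}\quad f(x)=\max_{i\le m}(a_i^\top x+b_i). \tag{3}$$

For $n$ independent copies of $V$, the sum $\sum_sf(V_s)$ is a maximum over index sequences $(i_s)$. Group these sequences by how often each index occurs. There are at most $(n+1)^m$ groups, and $\sum_sb_{i_s}$ is constant on each. Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) states that, within a group and with probability $1-2e^{-u^2}$,

$$\max\sum_sa_{i_s}^\top V_s\le C\,\mathbb E\max\sum_sa_{i_s}^\top G_s+Cu\sqrt n\max_i|a_i| .$$

A union bound over the groups gives $n\,\mathbb Ef(V)\le n\,\mathbb Ef(CG)+o(n)$, proving (3).

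Let $V/(2C)$ take the values $z_i$ with probabilities $p_i>0$, and consider

$$\Psi(a,b)=\mathbb E\log\sum_ie^{a_i^\top G+b_i}-\sum_ip_i(a_i^\top z_i+b_i).$$

This function is invariant under common shifts of the pairs $(a_i,b_i)$, so impose $\sum_ip_i(a_i,b_i)=0$. Then $f\ge0$, and (3) gives $2\sum_ip_ia_i^\top z_i\le\sum_ip_if(2z_i)\le\mathbb Ef(G)$. Thus $\Psi\ge\frac12\mathbb Ef(G)$. The right side is homogeneous and positive away from zero, so $\Psi$ has a minimizer.

At the minimizer, the functions $\pi_i(x)=e^{a_i^\top x+b_i}/\sum_je^{a_j^\top x+b_j}$ satisfy $\mathbb E\pi_i(G)=p_i$ and $\mathbb E[G\pi_i(G)]=p_iz_i$. Each $\pi_i$ is log-concave. By the contraction theorem of Caffarelli (2000), the law with density $\pi_i/p_i$ relative to the Gaussian is the image of the Gaussian under a $1$-Lipschitz map $\Phi_i$.

Let $\mathsf B,\mathsf B'$ be independent Brownian motions. The Clark–Ocone formula gives $\Phi_i(\mathsf B_1)-z_i=\int_0^1\Gamma\,d\mathsf B$ with $\|\Gamma\|_{\rm op}\le1$. By Lévy's characterization, both vectors

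$$G^\pm=\int_0^1\Gamma\,d\mathsf B\pm\int_0^1(I-\Gamma\Gamma^\top)^{1/2}d\mathsf B'$$

are standard Gaussians. Choose $i$ independently with probabilities $p_i$. Then $G^0=\Phi_i(\mathsf B_1)$ is standard Gaussian, and $2z_i=G^0+G^0-G^+-G^-$. Finally, write each of these four summands as $(W+\overline W)/2$. □

**Trains.** We use the ordered tensor compression of Liu & Li (2022), Diakonikolas & Kane (2025), and Zheng (2026). A *train* consists of features

$$u_0=1,\qquad u_1(v)=v,\qquad u_t(v)=O_t^\top(u_{t-1}(v)\otimes v),$$

where $O_t$ has at most $k$ orthonormal columns. Thus $u_t(v)=U_t^\top v^{\otimes t}$ for an isometry $U_t$. For unit $v$, the losses

$$\ell_t(v)=1-|u_t(v)|^2=\|(I-U_tU_t^\top)v^{\otimes t}\|_F^2,\qquad L_t=\sum_iw_i\ell_t(v_i)$$

are nondecreasing in $t$.

Introduce a formal vector $y_t$ for each $u_t$, with $y_0=1$, and give its coordinates *grade* $t$. For a polynomial $f$ in these variables, let $f[v]$ be its value at $y_t=u_t(v)$, and let $|f|_1$ be the sum of the absolute values of its coefficients. If every monomial of $f$ has grade $t$, then $f[v]=Q(v)$ for an order-$t$ tensor with $\|Q\|_F\le|f|_1$.

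**Certificates.** Fix an even $p\ge4$. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $8p$ such that $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}f^2\ge0$, and $\widetilde{\mathbb E}[(1-|y_t|^2)f^2]\ge0$ whenever the degrees permit. These are semidefinite constraints. We use three facts.

- For unit $v$, the map $f\mapsto f[v]$ is a pseudo-expectation.
- Iterating the last constraint gives $\widetilde{\mathbb E}|y_t|^{8p}\le1$ and bounds every squared monomial by one. Cauchy–Schwarz then gives $|\widetilde{\mathbb E}f|\le|f|_1$.
- The map $f\mapsto\widetilde{\mathbb E}f^p$ is convex on polynomials of degree at most $8$, since its second derivative in direction $g$ is $p(p-1)\widetilde{\mathbb E}[f^{p-2}g^2]$.

Fix $T$ with $d+k\le2^T$, and put $R=2^{9T}$. Write $\mathrm{avg}_s$ for an average over $s=1,\dots,N$. An array $r=(r_s)_{s\le N}$ of real polynomials of degree at most $8$ and grade $t$ is *admissible* if

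$$\mathrm{avg}_s|r_s|_1^p\le R^p,\qquad \widetilde{\mathbb E}\,\mathrm{avg}_s\,r_s^p\le1\ \text{ for every pseudo-expectation.}$$

Admissible arrays form a convex set, and membership is a semidefinite program of size $2^{O(pT)}$. For any array, put $\|r\|_w^2=\sum_iw_i\,\mathrm{avg}_s\,r_s[v_i]^2$. We use the same notation for arrays of functions of $v$.

The certificate in the next proof is a form of sum-of-squares hypercontractivity (Barak et al., 2012).

**Lemma 2.4** (Bounded surrogates exist). *Fix a train, $1\le t\le T$, and $B\ge64c_0K\sqrt{pT}$. Draw independent copies $Z_1,\dots,Z_N$ of $Z$, and put $b_s(v)=v^\top Z_s/B$. Except with probability $2^{-T}+2^{O(pT)}N^{-1/2}$, there is an admissible array $r^*$ of grade $t$ with*

$$\|r^*-b^t\|_w^2\le16L_t+N^{-1/4}.$$

*For $t=1$ it is the array $r_s^*=Z_s^\top y_1/B$.*

*Proof.* Apply Proposition 2.3 independently to each sample, and drop the index $s$. Let $c=16c_0K/B$, so that $c\sqrt{16pT}\le1$. Let $\mathbb E_{\mathbf t}$ average over the multinomial counts $(t_1,\dots,t_8)$ of $t$ uniform draws from eight symbols. Then

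$$b(v)^t=(\varepsilon/2)^t\,\mathbb E_{\mathbf t}\prod_{a=1}^8(c\,v^\top W_a)^{t_a}.$$

Define

$$r^*=(\varepsilon/2)^t\,\mathbb E_{\mathbf t}\,\mathrm{Re}\prod_{a=1}^8\psi_a,\qquad \psi_a=c^{t_a}\,u_{t_a}(W_a)^\top y_{t_a}.$$

For $t=1$ this is $Z^\top y_1/B$. By (1), every tensor $Q$ of order $j\le T$ satisfies

$$\|c^jQ(W_a)\|_{16p}\le\|Q\|_F. \tag{4}$$

*Accuracy.* For unit $v$, both $\psi_a[v]$ and $(c\,v^\top W_a)^{t_a}$ have $L_{16p}$ norm at most one. Their difference has $L_{16p}$ norm at most $\sqrt{\ell_t(v)}$. Replacing the eight factors one at a time and applying Hölder's inequality gives $\|r^*[v]-b(v)^t\|_2\le4\sqrt{\ell_t(v)}$. The $L_4$ norm of this difference is $O(1)$. Chebyshev's inequality gives the claimed accuracy except with probability $O(N^{-1/2})$.

*Coefficients.* Each $\psi_a$ has at most $2^T$ coefficients. By (4) and Hölder's inequality, $|r^*|_1$ has $L_{2p}$ norm at most $2^{8T}$. Markov's inequality gives the first admissibility condition except with probability $2^{-pT}$.

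*Certificate.* Fix a pseudo-expectation. The difference $|\psi|^p-(\mathrm{Re}\,\psi)^p$ is a sum of squares for every complex polynomial $\psi$. Convexity and three rounds of $2fg\le f^2+g^2$ therefore give

$$\widetilde{\mathbb E}(r^*)^p\le2^{-p}\,\mathbb E_{\mathbf t}\,\frac18\sum_a\widetilde{\mathbb E}|\psi_a|^{8p}.$$

With $j=t_a$, the identity in (1) shows that the polynomial $\mathbb E_{W_a}|\psi_a|^{8p}$ equals $\|\mathrm{Sym}((U_jy_j)^{\otimes4p})\|_F^2$ times a number in $[0,1]$. Since $\mathrm{Sym}$ is an orthogonal projection, subtracting this polynomial from $|y_j|^{8p}$ leaves a sum of squares. Hence $\widetilde{\mathbb E}\,\mathbb E(r^*)^p\le1/2$ for every pseudo-expectation.

The polynomial $(r^*)^p$ has $2^{O(pT)}$ coefficients, each with second moment $2^{O(pT)}$. Thus $|\mathrm{avg}_s(r_s^*)^p-\mathbb E(r^*)^p|_1\le1/2$ except with probability $2^{O(pT)}N^{-1/2}$. This gives the second condition for all pseudo-expectations at once. □

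## 3 The learner

We count real-arithmetic operations, including Gaussian draws, exponentials, and symmetric eigendecompositions. The convex programs have explicitly bounded domains and are solved by the ellipsoid method, with the slack shown below. A run that meets an infeasible program or exceeds its resource bound is stopped.

Algorithm 1 finds the directions first and the weights afterwards. Its subroutines are given in Section 5. Its information about directions comes entirely from Algorithm 2.

> **Algorithm 1** Uniform-error learner
>
> **Require:** Perturbed examples; $d,k,K$ and $0<\epsilon,\delta\le1/2$.
>
> 1. Set $\tau=\epsilon e^{-CK^2}/(k^2\sqrt d)$ for a large constant $C$.
> 2. Find a constant-accuracy cover of the directions of weight at least $\tau$ (Lemma 5.1).
> 3. Localize and prune until the cover has at most $k$ points and accuracy $\tau^3$ (Lemma 5.2).
> 4. Estimate the weights and the linear part, and return $H$ (Lemma 5.3).

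Algorithm 2 takes a degree $T$ that exceeds a universal constant and satisfies $d+k\le2^T$. Choose large constants $C_1,\dots,C_4$ in this order. Let $p$ be the least even integer above $C_1K^2\log K$, and set

$$A=C_4\,p\log p,\qquad N=\lceil e^{AT}\rceil,\qquad \xi=N^{-1/4},\qquad B=C_2K\sqrt{AT},$$

$$\eta_1=R^4\xi,\qquad \eta_n=(B^2/n)^{C_3pn}\,\eta_{\lfloor n/2\rfloor}\quad(2\le n\le T).$$

The function $x\log(B^2/x)$ increases on $(0,T]$, so $\eta_n$ is nondecreasing. We take $C_4$ so large that every factor $(KA)^{O(pT)}$ in the analysis satisfies

$$(KA)^{O(pT)}\le N^{1/8}. \tag{5}$$

Let $\Xi_t$ be the vector of monomials of grade $t$ and degree at most $9$. It has $2^{O(T)}$ entries. We identify a polynomial in their span with its coefficient vector. Given the matrix $S_t$ computed below, write $\mathcal Q_t(g)=\mathrm{avg}_s\,g_s^\top S_tg_s$.

> **Algorithm 2** Positive moment of order $2T$
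>
> 1. **for** $n=2,\dots,T$ **do**
> 2. $\quad$ Set $\widehat M_n=\mathrm{Gram}(n,\,y_{n-1}\otimes y_1)$. Let $O_n$ consist of its $k$ leading eigenvectors, or all of them if there are fewer.
> 3. $\quad$ Set $\widehat M_n'=\mathrm{Gram}(n,\Xi_n)$.
> 4. $\quad$ Find a pseudo-expectation for which $S_n=\widehat M_n'+\eta_n\widetilde{\mathbb E}[\Xi_n\Xi_n^\top]+2\xi I\succeq0$.
> 5. **return** $\widehat M=(U_{T-1}\otimes I)\widehat M_T(U_{T-1}\otimes I)^\top$ in factored form.

> **Algorithm 3** Recentered estimate $\mathrm{Gram}(n,\Xi)$
>
> **Require:** A vector $\Xi$ of $2^{O(T)}$ monomials of grade $n$.
>
> 1. Draw $N$ fresh examples $(Z_s,G_s,Y_s)$, and put $W_s=G_s+\mathrm iG_s'$ with fresh $G'_s$.
> 2. Set $h=\lfloor n/2\rfloor$ and $r_{1,s}=Z_s^\top y_1/B$.
> 3. For $t=2,\dots,h$, choose an admissible array $r_t$ of grade $t$ that minimizes $\mathcal Q_t(r_t-r_1r_{t-1})$ to within $\xi$.
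> 4. Take $J$ and $c_{jl}$ from Lemma 2.2 with $m=2n-2$. Split each $j\le J$ into at most $p/2$ parts $t\le h$. Over these parts, form $r_s^{(j)}=\prod r_{t,s}$ and $e^{(j)}=\prod y_t^\top y_t$.
> 5. **return** $\displaystyle \mathrm{avg}_s\;Y_s\,\mathrm{Re}\sum_{j,l}c_{jl}B^j\big(r_s^{(j)}e^{(l)}\,\Xi\,\Xi^\top\big)[W_s]$.

The split in step 4 exists because $h\ge n/3$ and $C_1$ is large. Empty products equal one. The arrays $r_t$ depend on the new batch only through $Z_1,\dots,Z_N$.

## 4 Why recentering works

For a real number $\lambda$, let $\bar\lambda$ be the nearest point of $[1/2,3/2]$. Call an output $M'$ of $\mathrm{Gram}(n,\Xi)$ *accurate* if there are real numbers $\lambda_i$ with

$$\Big\|M'-\sum_iw_i\lambda_i\,\Xi[v_i]\,\Xi[v_i]^\top\Big\|_*\le\xi,\qquad \sum_iw_i|\lambda_i-\bar\lambda_i|\le\eta_n .$$

The $\lambda_i$ may differ between calls.

**Lemma 4.1** (Consequences of accuracy). *Suppose all calls of degree at most $t$ are accurate, where $t\ge2$. Then $L_t\le4t\eta_t$, and the program defining $S_t$ is strictly feasible. If $g=r-r'r''$ for admissible arrays of grades $t$, $1$, and $t-1$, then*

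$$\tfrac12\|g\|_w^2-O(\eta_t)\le\mathcal Q_t(g)\le\tfrac32\|g\|_w^2+O(\eta_t). \tag{6}$$

*Proof.* In the first call at degree $t$, the vectors $a_i=u_{t-1}(v_i)\otimes v_i$ have norm at most one. So $M^+=\sum_iw_i\bar\lambda_ia_ia_i^\top$ is within $2\eta_t$ of $\widehat M_t$ in nuclear norm. Let $\Pi=O_tO_t^\top$, and let $\Pi_0$ be a projector of the same rank whose range contains that of $M^+$. Since $\mathrm{tr}((\Pi_0-\Pi)\widehat M_t)\le0$,

$$\tfrac12(L_t-L_{t-1})\le\mathrm{tr}((I-\Pi)M^+)=\mathrm{tr}((\Pi_0-\Pi)M^+)\le2\eta_t .$$

Summing over degrees, with $L_1=0$, bounds $L_t$.

For the second call, put mass $w_i|\lambda_i-\bar\lambda_i|/\eta_t$ at the feature vector of $v_i$ and the remaining mass at the origin. This is a probability measure. Using it as the pseudo-expectation gives $S_t\succeq\xi I$.

Finally, let $f=\mathrm{avg}_s\,g_s^2$. The inequalities

$$g^2\le2r^2+r'^4+r''^4\le4+2r^p+r'^p+r''^p$$

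have sum-of-squares proofs, since nonnegative univariate polynomials are sums of squares. Hence $0\le\widetilde{\mathbb E}f\le8$ for every pseudo-expectation, and in particular $0\le f[v_i]\le8$. Also $\mathrm{avg}_s|g_s|_1^2\le4R^4$. Therefore

$$\Big|\mathcal Q_t(g)-\sum_iw_i\bar\lambda_if[v_i]\Big|\le8\eta_t+8\eta_t+12R^4\xi\le28\eta_t,$$

which proves (6). □

The large factor $R^4$ multiplies only the sampling error $\xi$. The inherited error $\eta_t$ is multiplied by a constant, because of the certificates.

**Lemma 4.2** (One recentered estimate). *Condition on the past, and suppose all calls of degree at most $h=\lfloor n/2\rfloor$ were accurate. Then $\mathrm{Gram}(n,\Xi)$ is accurate with probability $1-O(T2^{-T})$.*

*Proof.* With probability $1-O(T2^{-T})$, the points $Z_s$ have three properties:

- the conclusion of Lemma 2.4 holds for all $t\le h$;
- $|b_s(v_i)|\le1$ for all $i$ and $s$;
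- $\mathrm{avg}_s|\omega(v_i^\top Z_s)-1|\le1/4$ for all $i$.

The first uses (5). The second fails with probability at most $2kNe^{-B^2/K^2}$. The third fails with probability at most $k/N$, by Lemma 2.2 and Chebyshev's inequality. Fix such points. In particular, $r_1$ is admissible.

*The fitted surrogates.* Put $E_t=\|r_t-b^t\|_w$, so that $E_1=0$ and $\|r_1r_{t-1}-b^t\|_w\le E_{t-1}$. Compare $r_t$ with the array $r^*$ of Lemma 2.4 and apply both sides of (6):

$$\|r_t-r_1r_{t-1}\|_w^2\le3\|r^*-r_1r_{t-1}\|_w^2+O(\eta_t)\le3\Big(E_{t-1}+\sqrt{16L_t+\xi}\Big)^2+O(\eta_t).$$

Thus $E_t\le3E_{t-1}+O(\sqrt{t\eta_t})$, and

$$E_t^2\le2^{O(n)}\eta_h\qquad(t\le h). \tag{7}$$

*The size of the tests.* Write $m_{jl}=2n+j+2l$ and

$$\Lambda=\sum_{j,l}|c_{jl}|\,B^j\,(4m_{jl})^{m_{jl}/2}.$$

The multinomial theorem gives $(4m_{jl})^{m_{jl}/2}\le2^{O(J)}\sqrt{m!\,j!}\;l!$. Also $B^j/\sqrt{j!}\le(B^2/n)^{j/2}e^{n/2}$ and $B^2/n\ge K^2$. The coefficient bound of Lemma 2.2 now yields

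$$\Lambda\le(B^2/n)^{O(pn)}\le(KA)^{O(pT)}. \tag{8}$$

*The mean.* By (2), the conditional mean of the output is $\sum_iw_i\lambda_i\,\Xi[v_i]\,\Xi[v_i]^\top$, where

$$\lambda_i=\mathrm{avg}_s\sum_{j,l}c_{jl}B^j\,\varphi^{(m+j+2l)}(v_i^\top Z_s)\;r_s^{(j)}[v_i]\;e^{(l)}[v_i].$$

Replacing $r_s^{(j)}[v_i]$ by $b_s(v_i)^j$ and $e^{(l)}[v_i]$ by one turns $\lambda_i$ into $\mathrm{avg}_s\,\omega(v_i^\top Z_s)$. We bound the cost of these replacements.

We have $0\le e^{(l)}[v_i]\le1$ and $1-e^{(l)}[v_i]\le p\,\ell_h(v_i)$. Put $\Delta_{ti}^2=\mathrm{avg}_s(r_{t,s}[v_i]-b_s(v_i)^t)^2$. Each of the at most $p/2$ factors of $r_s^{(j)}[v_i]$ has empirical $L_p$ norm at most one, by admissibility. Replacing them one at a time gives

$$\mathrm{avg}_s\big|r_s^{(j)}[v_i]-b_s(v_i)^j\big|\le p\sum_{t\le h}\Delta_{ti}.$$

Hence $|\lambda_i-1|\le1/4+\kappa_i$, where $\kappa_i=p\Lambda\big(\ell_h(v_i)+\sum_{t\le h}\Delta_{ti}\big)$. It follows that $|\lambda_i-\bar\lambda_i|\le(\kappa_i-1/4)_+\le\kappa_i^2$. By (7), (8), and the choice of $C_3$,

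$$\sum_iw_i|\lambda_i-\bar\lambda_i|\le p^2\Lambda^2(h+1)\Big(L_h+\sum_{t\le h}E_t^2\Big)\le(B^2/n)^{C_3pn}\eta_h=\eta_n .$$

*The sampling error.* Given the $Z_s$, the summands of the output are independent, and $F(X_s)$ has $L_4$ norm $O(B)$. Admissibility gives $\mathrm{avg}_s|r_s^{(j)}|_1^2\le R^p$, and $|e^{(l)}|_1\le2^{pT}$. By (1) with $q=2$, every entry of the output has conditional variance at most $2^{O(pT)}B^2\Lambda^2/N$. There are $2^{O(T)}$ entries, so the expected nuclear error is at most $(KA)^{O(pT)}N^{-1/2}\le N^{-3/8}$. It exceeds $\xi$ with probability at most $N^{-1/8}\le2^{-T}$. □

**Proposition 4.3** (A positive moment from non-Gaussian inputs). *Algorithm 2 uses $e^{O(AT)}$ examples and operations. With probability at least $9/10$, there are $\bar\lambda_i\in[1/2,3/2]$ such that*

$$\Big\|\widehat M-\sum_iw_i\bar\lambda_i\,v_i^{\otimes T}(v_i^{\otimes T})^\top\Big\|_*\le16^{-T}.$$

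*Proof.* By Lemmas 4.1 and 4.2, all calls are accurate except with probability $O(T^22^{-T})\le1/10$. The degrees in the recursion for $\eta_T$ decrease geometrically, so

$$\log\frac{\eta_T}{\eta_1}\le C_3p\sum_{j\ge0}\frac T{2^j}\log\frac{2^jB^2}{T}=O(pT\log(KA)).$$

By (5), $\eta_T\le N^{-1/8}\le2^{-20T}$. Projecting $v_i^{\otimes T}$ onto the range of $U_{T-1}\otimes I$ changes its outer product by at most $2\sqrt{\ell_{T-1}(v_i)}$ in nuclear norm. The total error is therefore at most $2\eta_T+3\sqrt{L_{T-1}}\le16^{-T}$.

Each convex program has size polynomial in $N$ and $2^{pT}$. Each test is evaluated by running the train at $W_s$. This gives the resource bound. □

## 5 Accuracy and resource bounds

It remains to turn the moment into a network. The next two lemmas adapt the cover-and-localize scheme of Diakonikolas et al. (2026) and Zheng (2026). The contraction decoder follows Zheng, and the closeness test follows Diakonikolas et al. The additional point here is that localization preserves the class of perturbed subgaussian inputs.

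For unit vectors put $\mathrm{dist}(u,v)=\min\{|u-v|,|u+v|\}$, and let $\theta=1/100$.

**Lemma 5.1** (Coarse cover). *For $0<\alpha,\delta\le1/2$, using $(dk/\alpha)^{O(A)}\,\mathrm{polylog}(1/\delta)$ examples and operations, one can find a list of unit vectors with the following properties, with probability $1-\delta$. Every $v_i$ with $w_i\ge\alpha$ is within $\theta$ of the list, and every listed vector is within $\theta$ of some $v_i$.*

*Proof.* Let $\theta_0=\theta/3$. Run Algorithm 2 with $T=\lceil C\log(dk/\alpha)\rceil$ for a large constant $C$, and suppose it succeeds. Draw standard Gaussians $g_1,\dots,g_{T-1}$ and contract both sides of $\widehat M$ against $g_1\otimes\dots\otimes g_{T-1}$. The train computes the resulting $d\times d$ matrix, which equals

$$\sum_jw_j\bar\lambda_jP_j\,v_jv_j^\top+\mathcal E,\qquad P_j=\prod_t(g_t^\top v_j)^2.$$

Here $\mathbb E\|\mathcal E\|_*\le16^{-T}$, because the contraction preserves positivity and expected trace. Take a leading eigenvector as a candidate.

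Fix $i$ with $w_i\ge\alpha$, and tilt the law of the $g_t$ by the density $P_i$. Call $j$ *far* if $\mathrm{dist}(v_i,v_j)>\theta_0/8$. For far $j$, strict Cauchy–Schwarz and continuity in the angle give $\mathbb E|g^\top v_i||g^\top v_j|\le c_1$ for a universal $c_1<1$. Thus

$$\mathbb E_{\rm tilted}\sqrt{\frac{\sum_{j\text{ far}}w_j\bar\lambda_jP_j+\|\mathcal E\|_*}{P_i}}\le2kc_1^{T-1}+4^{-T}.$$

With tilted probability at least $1/2$, the numerator is at most $\theta_0\alpha P_i/16$. On this event the contracted matrix is a positive multiple of $v_iv_i^\top+\Delta$ with $\|\Delta\|_{\rm op}\le\theta_0/4$, so the candidate is within $\theta_0/2$ of $v_i$. Since $\mathbb EP_i^2=3^{T-1}$, Cauchy–Schwarz shows that the event has untilted probability at least $3^{-T}/4$. Hence $9^T$ candidates cover all such $i$ with probability $9/10$.

Keep a candidate $u$ if $(u^{\otimes T})^\top\widehat Mu^{\otimes T}\ge3(1-\theta_0^2/2)^{2T}$. If $u$ is farther than $\theta_0$ from every $v_j$, the left side is at most $\frac32(1-\theta_0^2/2)^{2T}+16^{-T}$, and $u$ is rejected. If $u$ is within $\theta_0/2$ of a direction of weight at least $\alpha$, the left side is at least $\frac\alpha2(1-\theta_0^2/8)^{2T}-16^{-T}$, and $u$ is kept.

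One run thus gives both properties at radius $\theta_0$ with probability $4/5$. Repeat it $O(\log(1/\delta))$ times, and retain the vectors that lie within $2\theta_0$ of more than half of the lists. If most runs succeed, both properties hold at radius $3\theta_0=\theta$. □

**Lemma 5.2** (Refinement). *For $0<\tau,\delta\le1/2$, using $(dk/\tau)^{O(A)}\,\mathrm{polylog}(1/\delta)$ examples and operations, one can find at most $k$ unit vectors such that, with probability $1-\delta$, every $v_i$ with $w_i\ge\tau$ is within $\tau^3$ of one of them.*

*Proof.* If a list has the two properties of Lemma 5.1 at radius $r$, then a maximal subset with pairwise distances greater than $2r$ has at most $k$ points and covers the same directions at radius $3r$. Call this *pruning*. Lemma 5.1 and pruning give an initial cover at radius $\rho=3\theta$. We show how to halve $\rho$.

Fix a point $u$ of the cover, and let $P=I-uu^\top$ and $D=P+\rho uu^\top$. Accept an example with probability

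$$\mathbf 1\{|u^\top Z|\le2K\}\;e^{-4K^2}\,\frac{\varphi(u^\top X/\rho)}{\varphi(u^\top G)}.$$

This is at most one, since $(u^\top G)^2/2\le(u^\top X)^2+(u^\top Z)^2$. Given any $Z$ in the slab $|u^\top Z|\le2K$, the acceptance probability is $\rho e^{-4K^2}$, and the accepted value of $u^\top X/\rho$ is standard normal. Set

$$Z'=PZ,\qquad G'=PG+(u^\top X/\rho)\,u .$$

After acceptance, $G'$ is a standard Gaussian independent of $Z'$, and $X=D(Z'+G')$. The slab has probability at least $1/2$, so $Z'$ is $\sqrt2K$-subgaussian by Jensen's inequality.

We have obtained perturbed examples for $F\circ D$, which has directions $Dv_i/|Dv_i|$ and weights $w_i|Dv_i|\in[\rho w_i,w_i]$. Apply Lemma 5.1 with $\alpha=\rho\tau$. Keep the outputs $z$ with $|u^\top z|\ge0.6$, and map each to the unit vector along $u+\rho Pz/(u^\top z)$. This map inverts the change of directions. It is $6\rho$-Lipschitz on the cap $u^\top z\ge1/2$.

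If $\mathrm{dist}(v_i,u)\le\rho$, then the transformed direction has inner product at least $0.7$ with $\pm u$, so an output within $\theta$ of it is kept. Taking the union over $u$ therefore gives a list with both properties at radius $6\theta\rho$. Pruning leaves at most $k$ points at radius $18\theta\rho\le\rho/2$.

There are $O(k\log(1/\tau))$ calls, among which we divide the failure probability. Rejection multiplies the sample count by $O(e^{4K^2}\tau^{-3})$, which is within the stated bound. □

**Lemma 5.3** (Weights). *Given the list from Lemma 5.2, using $\mathrm{poly}(d,k,K,1/\tau,\log(1/\delta))$ examples and operations, one can find a positive sum $H$ of at most $2k$ ReLUs such that, with probability $1-\delta$,*

$$|H(x)-F(x)|\le e^{O(K^2)}k^2\sqrt d\;\tau\,|x|\qquad\text{for all }x.$$

*Proof.* Join listed vectors at distance at most $\tau$, and choose a representative $u_{\mathcal C}$ in each connected component $\mathcal C$. Assign each unit of weight at least $\tau$ to the component of a nearest listed vector, and let $m_{\mathcal C}$ be the total weight assigned to $\mathcal C$. Assigned directions are within $k\tau$ of their representative. The unassigned weight is at most $k\tau$.

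For a component $\mathcal C$, let

$$\chi(x)=1-\prod_{u\in\mathcal C}\big(1-e^{-(u^\top x)^2/\tau^4}\big)\in[0,1].$$

The distributional Laplacian of $\mathrm{ReLU}(v^\top x)$ is surface measure on $v^\perp$. With $X^{(i)}=(I-v_iv_i^\top)X$, integration by parts given $Z$ yields

$$\mathbb E\Big[Y\big(\Delta\chi(X)-2G^\top\nabla\chi(X)+(|G|^2-d)\chi(X)\big)\Big]=\sum_iw_i\,\mathbb E\big[\varphi(v_i^\top Z)\,\chi(X^{(i)})\big]. \tag{9}$$

If $v_i$ is within $\tau^3$ of some $u\in\mathcal C$, then $\mathbb E[1-\chi(X^{(i)})]\le\mathbb E(u^\top X^{(i)})^2/\tau^4=O(K^2\tau^2)$. If $v_i$ is assigned to another component, then each $u^\top X^{(i)}$ with $u\in\mathcal C$ is, given $Z$, a Gaussian of standard deviation $\Omega(\tau)$. In that case $\mathbb E\chi(X^{(i)})=O(k\tau)$.

The even function $\pi(v)=\mathbb E\varphi(v^\top Z)$ is $O(K)$-Lipschitz and at least $\varphi(2K)/2$ on unit vectors. So (9) equals $\pi(u_{\mathcal C})m_{\mathcal C}\pm O(K^2k\tau)$. Its integrand has polynomial variance. Estimate (9) and $\pi(u_{\mathcal C})$ to within $\tau$ by medians of means, and clip the latter estimate below at $\varphi(2K)/2$. The positive part of their ratio is an estimate $\widehat m_{\mathcal C}\ge0$ with error $e^{O(K^2)}k\tau$.

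Write $F(x)=a^\top x+F_0(x)$, where $a=\frac12\sum_iw_iv_i$ and $F_0(x)=\frac12\sum_iw_i|v_i^\top x|$. Then $H_0(x)=\frac12\sum_{\mathcal C}\widehat m_{\mathcal C}|u_{\mathcal C}^\top x|$ satisfies $|H_0(x)-F_0(x)|\le\tau'|x|$, with $\tau'=e^{O(K^2)}k^2\tau$. The vector $\mathbb E[(Y-H_0(X))G]$ is therefore within $O(K\sqrt d\,\tau')$ of $a$. Estimate it to within $\tau'$, obtaining $\widehat a$.

Finally, choose $t_{\mathcal C}\in[-\widehat m_{\mathcal C},\widehat m_{\mathcal C}]$ to minimize $|\frac12\sum t_{\mathcal C}u_{\mathcal C}-\widehat a|$ to within $\tau'$. The assigned weights, signed by orientation and clipped to these intervals, achieve $O(K\sqrt d\,\tau')$. Return

$$H(x)=\sum_{\mathcal C}\Big(\frac{\widehat m_{\mathcal C}+t_{\mathcal C}}2\,\mathrm{ReLU}(u_{\mathcal C}^\top x)+\frac{\widehat m_{\mathcal C}-t_{\mathcal C}}2\,\mathrm{ReLU}(-u_{\mathcal C}^\top x)\Big).$$

This equals $H_0(x)+\frac12\sum t_{\mathcal C}u_{\mathcal C}^\top x$, which proves the bound. □

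**Theorem 5.4** (Learning beyond Gaussian inputs, formal version of Theorem 1.1). *Let $K\ge2$ and $0<\epsilon,\delta\le1/2$. Let $Z$ be any $K$-subgaussian vector in $\mathbb R^d$, and let $F$ be any positive sum of $k$ ReLUs of total weight at most one. Given $d,k,K,\epsilon,\delta$ and independent perturbed examples, Algorithm 1 returns, with probability at least $1-\delta$, a positive sum $H$ of at most $2k$ ReLUs such that*

$$|H(x)-F(x)|\le\epsilon|x|\qquad\text{for all }x\in\mathbb R^d .$$

*The number of examples and of real-arithmetic operations is at most*

$$\big(e^{K^2}dk/\epsilon\big)^{O(K^2\log^2K)}\,\mathrm{polylog}(1/\delta).$$

*Proof.* Apply Lemmas 5.2 and 5.3, each with failure probability $\delta/2$. The choice of $\tau$ in Algorithm 1 makes the error at most $\epsilon|x|$. The resource bound follows from $A=O(K^2\log^2K)$. □

For noiseless labels, the normalization of the weights can be removed. If the total weight is $w$, then $\mathbb EF(X)\ge e^{-O(K^2)}w$ and $\|F(X)\|_2=O(K)w$. A median of label averages thus determines $w$ within a factor $e^{O(K^2)}$. Rescaling the labels and reducing $\epsilon$ by a factor $e^{O(K^2)}\sqrt d$ gives relative $L_2$ error $\epsilon$. The case $Z=0$ recovers fully polynomial Gaussian learning.

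We close by showing why the perturbation is needed.

**Proposition 5.5** (The unperturbed cube). *Let $f:\{\pm1\}^d\to[-1,1]$ have at most $m$ nonzero Fourier coefficients. There is a positive sum $F$ of $O(md^2)$ bias-free ReLUs, of total weight $\mathrm{poly}(m,d)$, such that $F(x_0,x)=f(x_0x)+c$ on $\{\pm1\}^{d+1}$, where $c$ depends only on $m$ and $d$.*

*Proof.* Every parity in $f(x_0x)$ is over a set $S\subseteq\{0,\dots,d\}$ of even size. Put $t=\sum_{j\in S}x_j$. Then $t$ is even, and the parity equals $\cos(\pi t/2)$ up to a fixed sign. On the even integers, each function $t^2\pm\cos(\pi t/2)$ is symmetric and has second differences in $\{4,12\}$. On the cube it therefore equals a constant plus $\sum_bc_b|t-bx_0|$, summed over even $|b|\le d+1$, with $c_b=c_{-b}\in\{1,3\}$.

Also, $-t^2$ equals a constant plus $2\sum_{i<j\in S}|x_i-x_j|$. So the parity and its negative are both positive ReLU sums up to constants. Sum over the Fourier expansion, and adjust the constant with a nonnegative multiple of $|x_0|$. □

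A polynomial-time learner for the unperturbed uniform cube would thus learn $O(\log d)$-juntas from uniform examples, a longstanding open problem (Mossel et al., 2004). By Theorem 5.4, the same networks are learnable in polynomial time from ordinary examples once the cube carries Gaussian noise of any fixed size.

## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified, and no experiments were run.
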